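# SELECTING A MINIMAX ESTIMATOR OF A NORMAL MEAN FOR AN ARBITRARY STAR-SHAPED REGION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate normal mean, with known covariance matrix $\Sigma$, is to be estimated under quadratic loss with matrix $Q$. It is shown that for every star-shaped region there is an admissible minimax estimator whose maximum risk over the region is within $C\lambda$ of the best possible for any estimator. Here $\lambda$ is the largest eigenvalue of $Q\Sigma$, and $C$ is an absolute constant, free of the dimension and of the region. Similarly, a minimax estimator can meet, to within $8C\lambda$, any convex risk bound that some estimator meets. An attainable bound that is nondecreasing along rays from a point can be met to within $C\lambda/\varepsilon$ wherever it is at most $(1-\varepsilon)\operatorname{tr}(Q\Sigma)$. The order $\lambda$ cannot be improved in general, and for regions of unrestricted shape the cost of minimaxity can be nearly the whole risk. These are existence results, and the value obtained for $C$ is large.

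*Key words and phrases.* Minimax, normal mean, quadratic loss, restricted parameter space, star-shaped set, Fisher information, Hardy inequality.

## 1. Introduction

Suppose that $X\sim\mathcal N_p(\theta,\Sigma)$, and that an estimator $\delta$ of $\theta$ is judged by the risk

$$R(\theta,\delta)=E_\theta\,(\delta(X)-\theta)'Q(\delta(X)-\theta),$$

where $\Sigma$ and $Q$ are known and positive definite. Write $T=\operatorname{tr}(Q\Sigma)$, and let $\lambda$ be the largest eigenvalue of $Q\Sigma$. The estimator $\delta^0(x)=x$ is minimax with constant risk $T$. Hence $\delta$ is minimax exactly when its *improvement*

$$\Delta(\theta,\delta)=T-R(\theta,\delta)$$

is nonnegative on all of $\mathbb R^p$. The word "minimax" will always have this global meaning.

Berger (1982a) emphasized that a minimax estimator can improve substantially on $\delta^0$ only in a limited part of the parameter space, so that a user has to decide where the improvement is wanted. Suppose a region $S$ has been chosen. With no concern for what happens outside $S$, the best guarantees available on $S$ for the risk and for the improvement are

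$$\rho(S)=\inf_\delta\sup_{\theta\in S}R(\theta,\delta),\qquad \Gamma(S)=T-\rho(S). \tag{1.1}$$

The question behind the selection problem is how much of $\Gamma(S)$ must be given up in order to be minimax.

Berger took $S$ to be an ellipsoid and represented it by a normal prior. In the diagonal case, he showed that a minimax estimator comes within $q_1^*+q_2^*\le2\lambda$ of the Bayes risk, where the $q_i^*$ are the ordered Bayes improvements of the coordinates. Tan (2015) obtained a bound of this kind simultaneously over a scale family of normal priors, and compared his estimator with the best linear rules on hyperrectangles. In both papers the benchmark is a linear estimator. For balls and subspaces with $Q=\Sigma=I$ this is adequate, but in general it is not.

**Example 1.** Let $Q=\Sigma=I$ and $S=[-1,1]^p$. Every linear estimator has maximum risk at least $p/2$ on $S$. However, $\rho(S)$ is about $0.45p$, and is attained by applying $\tanh$ to each coordinate (Casella and Strawderman, 1981). That rule has unbounded risk outside $S$. Matching a linear rule therefore leaves open whether minimaxity costs an amount proportional to $p$.

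Minimax estimators aimed at other kinds of regions were found by Bock (1982) and Kuriki and Takemura (2000) for convex sets, by George (1986) for unions of subspaces, and by Zhou and Hwang (2005) for sparse vectors. The general idea of doing well somewhere, subject to a ceiling on the risk everywhere, is due to Hodges and Lehmann (1952). It was developed by Efron and Morris (1971), Berger (1982b) and Bickel (1983, 1984); Koenker and Gu (2026) give a recent computational treatment. To our knowledge, this literature contains no dimension-free additive comparison with $\rho(S)$ for general regions. One obstacle is that the estimator attaining $\rho(S)$ is almost never known. Even for bounded convex sets, the general theory determines $\rho(S)$ only up to a constant factor (Neykov, 2022).

Call $S$ *star-shaped about* $\mu$ if it contains the segment from $\mu$ to each of its points. We prove that every such region admits an admissible estimator $\delta^*$ with

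$$R(\theta,\delta^*)\le T\ \text{ for all }\theta,\qquad \sup_{\theta\in S}R(\theta,\delta^*)\le\rho(S)+C\lambda. \tag{1.2}$$

The constant $C$ does not depend on $p$, $Q$, $\Sigma$ or $S$. Thus minimaxity costs a bounded number of coordinates even against the best nonlinear estimator. The result covers Berger's ellipsoids and all other convex sets. It also covers nonconvex sets such as $\ell_q$ balls with $q<1$, sparse vectors, matrices of low rank, and arbitrary unions of linear subspaces. Theorem 1 is more general still, in that the required improvement may vary over $S$.

The proof works with priors, and so avoids the unknown optimal estimator. The best average improvement under a prior is the Fisher information of its marginal density. Raising the noise variance by a factor $t$ is equivalent to contracting the prior, and contraction keeps it on $S$. The information therefore stays above $\Gamma(S)/t$, as it would for a point mass in $\Gamma(S)/\lambda$ dimensions. This yields an inequality of Hardy type, which shows that prior mass outside $S$ brings information of its own whenever it can be confused with mass inside $S$. The information lost through that confusion is bounded by the derivative of an entropy, and it is offset after averaging over a short range of noise variances.

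The estimator is obtained in Section 2. Section 3 draws the consequences and shows in what sense they are sharp. Section 4 contains further remarks, and one lemma is proved in the Appendix.

## 2. The Minimax Estimator

Replace $X$ by $\Sigma^{-1/2}(X-\mu)$ and $Q$ by $\Sigma^{1/2}Q\Sigma^{1/2}/\lambda$. This preserves star shape and divides all risks by $\lambda$. In all proofs we may therefore assume that

$$\Sigma=I,\qquad Q\preceq I,\qquad \lambda=1,\qquad \mu=0.$$

Write $|v|_Q^2=v'Qv\le|v|^2$. Let $\phi_t$ be the $\mathcal N_p(0,tI)$ density, and let $\phi=\phi_1$. For an integrable $u\ge0$ with locally Lipschitz square root, define

$$J(u)=4\int|\nabla\sqrt u|_Q^2=\int u\,|\nabla\log u|_Q^2 .$$

This functional is convex, homogeneous of degree one and translation invariant. Hence $J(u*\phi_s)$ is nonincreasing in $s$ and at most $J(u)$.

Let $\nu$ be a finite measure with finite second moments, and put $f=\nu*\phi$. For $\delta(x)=x+g(x)$,

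$$\int\Delta(\theta,\delta)\,\nu(d\theta)=\int f\,(2g'Q\nabla\log f-|g|_Q^2).$$

Maximizing over $g$ gives the identity of Brown (1971),

$$\sup_\delta\int\Delta(\theta,\delta)\,\nu(d\theta)=J(\nu*\phi). \tag{2.1}$$

The first lemma is a standard form of the minimax theorem.

**Lemma 1.** *Let $\beta$ be a real function on a nonempty set $U\subset\mathbb R^p$. Some estimator satisfies $\Delta\ge\beta$ on $U$ if and only if $J(\nu*\phi)\ge\int\beta\,d\nu$ for every finitely supported measure $\nu$ on $U$. If $U=\mathbb R^p$ and $\beta\ge0$, the estimator can be taken to be admissible.*

**Proof.** Necessity follows from (2.1). For sufficiency, fix $\theta_0\in U$. For $\varepsilon>0$ and a finite $F\subset U$ containing $\theta_0$, let $\mathcal D_{F,\varepsilon}$ be the set of estimators with $\Delta\ge\beta-\varepsilon$ on $F$.

Since $\Delta$ is concave in $\delta$, (2.1) and the separating hyperplane theorem in $\mathbb R^F$ show that $\mathcal D_{F,\varepsilon}$ is nonempty. It is convex and bounded in $L^2(P_{\theta_0})$, and closed by Fatou's lemma, so it is weakly compact. These sets have the finite intersection property. Their intersection $\mathcal D$ is therefore nonempty.

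For the last assertion, minimize over $\mathcal D$ the Bayes risk under a standard normal prior. On $\mathcal D$ this functional is finite, weakly lower semicontinuous and strictly convex, so it has a unique minimizer. Any estimator whose risk is everywhere no larger also lies in $\mathcal D$ and is also a minimizer. Hence the minimizer is admissible. □

In particular, the infimum in (1.1) is attained.

From now on $S$ is star-shaped about $0$, $G=\Gamma(S)$, and $\pi$ denotes a finitely supported probability measure on $S$. For $t\ge1$, the image $\pi^t$ of $\pi$ under $\theta\mapsto\theta/\sqrt t$ is again supported on $S$. A change of scale and (2.1) give

$$J(\pi*\phi_t)=t^{-1}J(\pi^t*\phi)\ge G/t . \tag{2.2}$$

A bound of the same order survives a smooth reweighting of the marginal density.

**Lemma 2.** *Let $t\ge1$ and $m=\pi*\phi_t$. If $h\ge0$ is locally Lipschitz and $\int(1+|x|^2)h^2m<\infty$, then*

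$$J(h^2m)+4\int|\nabla h|^2m\ \ge\ \frac{G}{3t}\int h^2m .$$

**Proof.** See the Appendix. □

We shall repeatedly use the following identity. If $m>0$ and $u$ both solve the heat equation $\partial_t=\frac12\sum_i\partial_i^2$, and $z=u/m$, then

$$\frac{d}{dt}\int m\,\Phi(z)=-\frac12\int m\,\Phi''(z)\,|\nabla z|^2 . \tag{2.3}$$

The densities to which it is applied are normal convolutions of measures with Gaussian tails. They have Gaussian tails themselves, and their logarithmic derivatives grow at most polynomially, locally uniformly in time. This justifies the differentiations and integrations by parts below.

The next lemma is the inequality of Hardy type. Deriving such an inequality from a decay rate of the heat flow is in the spirit of Varopoulos (1985).

**Lemma 3.** *Suppose $G\ge576$, and put $\alpha=1-288/G$ and $c=2100$. Let $1\le t\le2$ and $m=\pi*\phi_t$. Let $u\ge0$ have a locally Lipschitz square root and be bounded by a multiple of a normal density. Then*

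$$\Big(\int u^\alpha m^{1-\alpha}\Big)^{1/\alpha}\le\frac{384\,J(u)}{G}, \tag{2.4}$$

$$\int m\log(1+u/m)\le\frac{c\,(J(u)+1)}{G}. \tag{2.5}$$

**Proof.** Assume $u\not\equiv0$. Put $k=G/288\ge2$, so that $\alpha=1-1/k\ge1/2$. For $s>0$ define

$$u_s=u*\phi_s,\qquad m_s=m*\phi_s,\qquad z=u_s/m_s,\qquad a(s)=\int m_sz^\alpha .$$

Hölder's inequality gives $a(s)^{1/\alpha}\le\int u$. Thus, for each $\varepsilon>0$, the function $a(s)^{1/\alpha}/(1+s)$ attains a maximum on $[\varepsilon,\infty)$. Fix a maximizing $s$. There $a'\le\alpha a/(1+s)$, and (2.3) with $\Phi(z)=z^\alpha$ gives

$$\int m_sz^\alpha|\nabla\log z|^2\le\frac{2ka}{1+s}. \tag{2.6}$$

Let $h=(z^{\alpha/2}-\tfrac12\sqrt a)_+$. By Minkowski's inequality and (2.6),

$$\int h^2m_s\ge\frac a4,\qquad 4\int|\nabla h|^2m_s\le\frac{2ka}{1+s}.$$

On $\{h>0\}$ we have $z^\alpha>a/4$, and hence

$$h^2m_s\le z^{\alpha-1}u_s\le4a^{1-1/\alpha}u_s .$$

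On the same set,

$$2\nabla h+h\nabla\log m_s=h\nabla\log u_s+(\alpha z^{\alpha/2}-h)\nabla\log z,$$

and $|\alpha z^{\alpha/2}-h|\le z^{\alpha/2}$. Using (2.6) and $J(u_s)\le J(u)$, we obtain

$$J(h^2m_s)\le8a^{1-1/\alpha}J(u)+\frac{4ka}{1+s}.$$

Now apply Lemma 2 at time $t+s\le2(1+s)$. It gives

$$\frac{Ga}{24(1+s)}\le8a^{1-1/\alpha}J(u)+\frac{6ka}{1+s}.$$

Since $6k=G/48$, it follows that $a(s)^{1/\alpha}/(1+s)\le384J(u)/G$. By the choice of $s$, the same bound holds with $\varepsilon$ in place of $s$. Letting $\varepsilon\to0$ and using Fatou's lemma proves (2.4).

For $x\ge0$ we have $\log(1+x)\le x^\alpha/\alpha\le2x^\alpha$. Also $x^\alpha\le e(x+e^{-k})$, as is seen by treating $x\ge e^{-k}$ and $x<e^{-k}$ separately. Apply the first inequality to $u/m$, and the second to the left side of (2.4). Since $e^{-k}\le288/G$, the left side of (2.5) is at most $2e(384J(u)+288)/G$. This proves (2.5). □

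We now allow arbitrary prior mass outside $S$. Let $\nu$ be a finitely supported measure on $\mathbb R^p$ with $\nu(S)=1$, and let $\pi$ be its restriction to $S$. For $1\le t\le2$ define

$$f=\nu*\phi_t,\qquad m=\pi*\phi_t,\qquad j(t)=J(f),\qquad \Lambda(t)=\int m\log(f/m).$$

Since $f\ge m$, we have $\Lambda\ge0$. This quantity measures how far the added mass can be confused with $\pi$. If $G\ge576$, Lemma 3 with $u=f$ shows that

$$j(1)\ge G/384\ge1,\qquad \Lambda(2)\le2c\,j(1)/G. \tag{2.7}$$

**Lemma 4.** *Suppose $G\ge576$, and let $\kappa=G/(864c)$. For $1\le t\le2$,*

$$j-\frac{j'}{\kappa}+6(\Lambda'-\kappa\Lambda)\ \ge\ J(m)-\frac{37c}{G}\,j(1). \tag{2.8}$$

**Proof.** Put

$$y=-\nabla\log f,\qquad M=\nabla y,\qquad \xi=\frac{\operatorname{div}(Q\nabla f)}{f}=|y|_Q^2-\operatorname{tr}(QM),$$

and define the nonnegative quantities

$$H=\int f\operatorname{tr}(MQM),\qquad D=\int m\,|\nabla\log(f/m)|^2,\qquad K=\int(f-m)\,|y|_Q^2 .$$

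By (2.3) with $\Phi=\log$, we have $D=2\Lambda'$. Applying (2.3) with $\Phi(z)=z^2$ to the ratio of each component of $Q^{1/2}\nabla f$ to $f$, and summing, gives $H=-j'$.

Integration by parts gives $-\int y'Q\nabla m=\int m\operatorname{tr}(QM)$. Therefore

$$D\ge\int m\,|y+\nabla\log m|_Q^2=J(m)-\int m|y|_Q^2+2\int m\xi .$$

Since $j=K+\int m|y|_Q^2$, this says that

$$j\ge J(m)-D+K+2\int m\xi . \tag{2.9}$$

We bound the last two terms from below.

*The term $\int m\xi$.* For a smooth vector field $v$ which, with its derivatives, has polynomial growth, two integrations by parts give the Bochner identity

$$\int\frac{(\operatorname{div}(fv))^2}{f}=\int f\,\{\operatorname{tr}((\nabla v)^2)+v'Mv\}.$$

Take $v=Qy$. We have $Q\preceq I$ and $M=t^{-1}I-t^{-2}\operatorname{Cov}(\theta\mid x)\preceq I$, where the covariance is that of the posterior under $\nu$ at noise variance $t$. Hence

$$\int f\xi^2=\int f\,\{\operatorname{tr}(QMQM)+y'QMQy\}\le H+j .$$

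Let $w=m/f\in(0,1]$, and write $w=(2w-w^2)-w(1-w)$. Integrating the first part by parts,

$$\int m\xi=2\int f(1-w)\,y'Q\nabla w-\int fw(1-w)\,\xi .$$

We have $|\nabla w|=w|\nabla\log(f/m)|$, $w(1-w)\le\frac14$ and $fw(1-w)\le m\log(f/m)$. The Cauchy–Schwarz inequality therefore yields

$$2\Big|\int m\xi\Big|\le2\sqrt{DK}+\sqrt{\Lambda(H+j)}\le\frac K2+2D+\frac{G\Lambda}{144c}+\frac{36c(H+j)}{G}. \tag{2.10}$$

*The term $K$.* Let $\tau^2=G/(32c)$ and

$$\chi=\min\{1,\,(2-|y|_Q/\tau)_+\},\qquad u=\chi^2f,\qquad L=\int m\log(1+u/m).$$

Then $|\nabla\chi|^2\le\operatorname{tr}(MQM)/\tau^2$, and $|y|_Q\le2\tau$ wherever $\chi>0$. Also $\int\chi^2m\le2L$, because $u/m\ge\chi^2$ and $\log(1+x)\ge x/2$ on $[0,1]$. Consequently

$$J(u)=\int f\,|2\nabla\chi-\chi y|_Q^2\le\frac{8H}{\tau^2}+2K+8\tau^2\int\chi^2m\le\frac{8H}{\tau^2}+2K+16\tau^2L .$$

Insert this in (2.5). Since $16c\tau^2=G/2$, the term in $L$ can be absorbed on the left, leaving

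$$GL\le512c^2H/G+4cK+2c .$$

Where $|y|_Q\le\tau$, we have $\log(f/m)\le\log(1+u/m)$. Elsewhere, $m\log(f/m)\le f-m\le(f-m)|y|_Q^2/\tau^2$. Thus $\Lambda\le L+K/\tau^2$, and so $G\Lambda\le512c^2H/G+36cK+2c$. In particular,

$$\frac K2\ge\frac{G\Lambda}{72c}-\frac{8cH}{G}-1 . \tag{2.11}$$

Combining (2.9), (2.10) and (2.11),

$$j\ge J(m)-3D+\frac{G\Lambda}{144c}-\frac{44cH}{G}-\frac{36cj}{G}-1 .$$

Here $3D=6\Lambda'$, $G/(144c)=6\kappa$ and $44cH/G\le-j'/\kappa$. Finally, $j\le j(1)$ and (2.7) give $36cj/G+1\le37c\,j(1)/G$. This proves (2.8). □

Integrating (2.8) gives the main result, which we state for the original problem. Throughout, $C=5\cdot10^6$.

**Theorem 1.** *Let $p$, $Q$ and $\Sigma$ be arbitrary, and let $S$ be star-shaped about $\mu$, with $\Gamma(S)>0$. Let $b:S\to[0,\infty)$ satisfy*

$$b(\mu+s(\theta-\mu))\ge s\,b(\theta),\qquad \theta\in S,\quad 0\le s\le1. \tag{2.12}$$

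*If some estimator has improvement at least $b$ on $S$, then there is an admissible minimax estimator $\delta^*$ with*

$$\Delta(\theta,\delta^*)\ge\Big(1-\frac{C\lambda}{\Gamma(S)}\Big)\,b(\theta)\qquad\text{for all }\theta\in S.$$

**Proof.** If $G\le C$, use Lemma 1 with $\beta=0$. Suppose $G>C$. By Lemma 1, it suffices to prove

$$J(\nu*\phi)\ge(1-C/G)\int_Sb\,d\nu \tag{2.13}$$

for every finitely supported $\nu$ on $\mathbb R^p$. This is trivial if $\nu(S)=0$. Otherwise, by homogeneity, assume $\nu(S)=1$.

Put $\bar b=\int b\,d\pi$. By (2.1), (2.12) and the equality in (2.2),

$$J(m)\ge t^{-3/2}\,\bar b\ge\{1-\tfrac32(t-1)\}\,\bar b .$$

Multiply (2.8) by $\kappa e^{-\kappa(t-1)}$ and integrate over $[1,2]$. The integrand on the left is the derivative of $-e^{-\kappa(t-1)}(j-6\kappa\Lambda)$. Since $\Lambda(1)\ge0$ and $j(2)\ge0$, its integral is at most

$$j(1)+6\kappa e^{-\kappa}\Lambda(2)\le(1+5c/G)\,j(1),$$

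where we used (2.7) and $\kappa e^{-\kappa}\le1/e$. The integral on the right is at least

$$\Big(1-e^{-\kappa}-\frac{3}{2\kappa}\Big)\bar b-\frac{37c}{G}j(1)\ \ge\ \Big(1-\frac{2160c}{G}\Big)\bar b-\frac{37c}{G}j(1).$$

Hence $(1+42c/G)\,j(1)\ge(1-2160c/G)\,\bar b$, which implies $j(1)\ge(1-2202c/G)\,\bar b$. Since $2202c<C$, this proves (2.13). □

## 3. Evaluation of the Cost of Minimaxity

The constant function $b=\Gamma(S)$ is attainable by Lemma 1 and satisfies (2.12). Theorem 1 therefore gives (1.2), the case $\Gamma(S)=0$ being trivial.

**Corollary 1.** *For every nonempty star-shaped $S$, some admissible minimax estimator has risk at most $\rho(S)+C\lambda$ throughout $S$.*

**Example 1** (*continued*). Some minimax estimator has maximum risk on the cube within $C$ of that of the $\tanh$ rule, for every $p$. Thus all but a bounded part of the advantage of about $0.05p$ over linear rules is compatible with minimaxity.

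A user may prefer a guarantee that weakens gradually away from the favored values of $\theta$. Convex guarantees can be kept on the whole space.

**Corollary 2.** *Let $r:\mathbb R^p\to[0,\infty]$ be convex, and suppose some estimator has risk at most $r$ everywhere. Then there is an admissible estimator $\delta^*$ with*

$$R(\theta,\delta^*)\le\min\{T,\ r(\theta)+8C\lambda\}\qquad\text{for all }\theta .$$

**Proof.** Put $b=T-r$, $B=\sup b$ and $S=\{b\ge0\}$. If $B\le0$, any admissible minimax estimator will do. Otherwise $S$ is a nonempty convex set, and concavity gives (2.12) about any $\mu\in S$.

Fix $\theta_1\in S$. For $\pi$ on $S$, let $\pi'$ be its image under $\theta\mapsto(\theta+\theta_1)/2$. Then $b\ge b(\theta_1)/2$ on the support of $\pi'$, so

$$J(\pi*\phi)\ge J(\pi*\phi_4)=\tfrac14J(\pi'*\phi)\ge b(\theta_1)/8 .$$

By Lemma 1, $\Gamma(S)\ge B/8$. The loss in Theorem 1 is therefore at most $8C\lambda$ on $S$. Outside $S$ we have $r>T$, and minimaxity suffices. □

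Many risk bounds for adaptive estimators are not convex, but are nondecreasing along rays.

**Corollary 3.** *Suppose some estimator has risk at most $r$ everywhere, where $r(\mu+s(\theta-\mu))\le r(\theta)$ for all $\theta$ and $0\le s\le1$. For each $0<\varepsilon<1$ there is an admissible minimax estimator $\delta^*$ with*

$$R(\theta,\delta^*)\le r(\theta)+C\lambda/\varepsilon\qquad\text{whenever }r(\theta)\le(1-\varepsilon)T .$$

**Proof.** The set $S=\{r\le(1-\varepsilon)T\}$, if nonempty, is star-shaped with $\Gamma(S)\ge\varepsilon T$. Apply Theorem 1 to $b=T-r\le T$. □

For example, when $Q=\Sigma=I$, the risk of soft thresholding is nondecreasing in each $|\theta_i|$ (Donoho and Johnstone, 1994). Its exact risk function can therefore be matched to within $2C$ by a minimax estimator, wherever that risk is at most $p/2$.

As a second example, suppose one estimator has risk at most $r_i\le T/2$ on each member $S_i$ of a family of sets that are star-shaped about a common point. Take $r(\theta)=\inf\{r_i:\theta\in S_i\}$. Then a single minimax estimator has risk at most $r_i+2C\lambda$ on every $S_i$, however large the family. In this range, adaptation over sparsity levels, ranks or smoothness classes is compatible with exact minimaxity.

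The last result shows that a cost of order $\lambda$ can occur, and that some condition on the shape of $S$ is needed.

**Proposition 1.** *Let $Q=\Sigma=I$. For each of the following regions, every minimax estimator has $\sup_{\theta\in S}R(\theta,\delta)=p$.*

(i) *$S=\{\theta:\theta_1=\theta_2=0\}$ with $p\ge2$. Here $\rho(S)\le p-2$.*

(ii) *$S=(\ell\mathbb Z)^p$ with $\ell>0$. Here $\rho(S)\to0$ as $\ell\to\infty$.*

**Proof.** The bounds on $\rho(S)$ follow by taking the nearest point of $S$ as the estimate. If $\delta$ is minimax, then $\Delta\ge0$, and (2.1) gives

$$\inf_{\theta\in S}\Delta(\theta,\delta)\le J(\nu*\phi)/\nu(S).$$

It remains to make the right side arbitrarily small.

(i) In two dimensions $\delta^0$ is admissible (Stein, 1956). By Lemma 1, for each $\varepsilon>0$ there is a finitely supported $\nu_2$ on $\mathbb R^2$ with $J(\nu_2*\phi)<\varepsilon\,\nu_2(\{0\})$. Take $\nu=\nu_2\times\mathcal N_{p-2}(0,\sigma^2I)$ and let $\sigma\to\infty$.

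(ii) Let the coordinates be independent under $\nu$, each supported on $(\ell/n)\mathbb Z$ with weights proportional to $e^{-\theta_i^2/2\sigma^2}$, where $\sigma\ge1$. Put $v=\sigma^2/(1+\sigma^2)$. By Poisson summation, the marginal density of a coordinate is proportional to the $\mathcal N(0,1+\sigma^2)$ density multiplied by

$$1+2\sum_{k\ge1}e^{-2\pi^2k^2n^2v/\ell^2}\cos(2\pi knvx/\ell).$$

For large $n$, the logarithmic derivative of this factor is $O(e^{-n^2/\ell^2})$, uniformly in $x$ and $\sigma$. Hence, for fixed $p$ and $\ell$, $J(\nu*\phi)=O(\sigma^{-2}+e^{-n^2/\ell^2})$. Also $\nu(S)\to n^{-p}$ as $\sigma\to\infty$. Let $\sigma\to\infty$ and then $n\to\infty$. □

## 4. Concluding Remarks

**Remark 1.** Corollary 2 has a robust Bayesian reading. Let $h\ge0$ be a finite convex function with $h(\mu)<1$, and consider all priors with $Eh(\theta)\le1$. For $h(\theta)=(\theta-\mu)'A^{-1}(\theta-\mu)/p$, this class contains every prior with mean $\mu$ and covariance matrix $A$.

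Suppose $\delta$ has Bayes risk at most $v<\infty$ throughout the class. The convex hull of the points $(h(\theta),R(\theta,\delta))$ then misses the quadrant $(-\infty,1]\times(v,\infty)$. A separating line cannot be vertical, because $h(\mu)<1$. Hence $R(\theta,\delta)\le v+a(h(\theta)-1)$ for some $a\ge0$ and all $\theta$. By Corollary 2, a minimax estimator has Bayes risk at most $v+8C\lambda$ throughout the class.

**Remark 2.** The estimator $\delta^*$ is defined by the convex program in the proof of Lemma 1. No closed form or efficient algorithm is claimed. For normal priors, the estimators of Berger (1982a) and Tan (2015) are explicit and have much smaller constants.

**Remark 3.** No effort has been made to reduce $C$, and the value obtained is too large for numerical use. By Proposition 1, the best constant in Corollary 1 is at least 2. Berger's bound $q_1^*+q_2^*$ suggests asking whether the cost is always at most the sum of the two largest eigenvalues of $Q\Sigma$. We have not settled this, nor whether Corollary 3 holds for all $\theta$ with a constant free of $\varepsilon$.

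## Appendix. Proof of Lemma 2

Three standard facts are needed.

(a) If a probability law has density $g^2$ with respect to the standard normal law $\gamma$, then it can be coupled with $\gamma$ so that the mean squared distance is at most $4\int|\nabla g|^2d\gamma$. This combines the transportation inequality of Talagrand (1996) with the logarithmic Sobolev inequality of Gross (1975).

(b) The Fisher information matrix $F(Y)$ for location is convex in the law of $Y$ and invariant under translation. Write $F(Y\mid W)$ for the average information matrix of the conditional laws of $Y$ given $W$. Then $F(Y)\preceq F(Y\mid W)$ and $F(Y+W)\preceq F(Y\mid W)$. If $Y$ has density $u$, then $J(u)=\operatorname{tr}(QF(Y))$.

(c) If $Y$ has finite second moments and $Z$ is an independent standard normal vector, then for $s>0$ the entropy of $Y+\sqrt sZ$ has derivative $\frac12\operatorname{tr}F(Y+\sqrt sZ)$. This is de Bruijn's identity (Stam, 1959).

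Replacing $\pi$ by $\pi^t$ and $h(x)$ by $h(\sqrt t\,x)$ reduces the lemma to $t=1$. By homogeneity, assume $\int h^2m=1$. Put $d=4\int|\nabla h|^2m$, which we may suppose finite.

Let $(\theta,Y)$ have joint law $\pi(d\theta)\,h^2(x)\,\phi(x-\theta)\,dx$. Then $Y$ has density $h^2m$, and the law $\tilde\pi$ of $\theta$ is a finitely supported probability measure on $S$. Apply (a) to the conditional law of $Y-\theta$ for each value of $\theta$. This produces a standard normal vector $Z_0$, independent of $\theta$, such that

$$V=\theta+Z_0-Y\qquad\text{satisfies}\qquad E|V|^2\le d .$$

Take independent standard normal vectors $Z_1,Z_2$, independent of all the preceding variables, and set

$$W=V+Z_1,\qquad Y_s=Y+\sqrt s\,Z_2 .$$

The sum $Y_1+W=\theta+Z_0+Z_1+Z_2$ has density $\tilde\pi*\phi_3$. By (2.2) and (b), for $0<s\le1$,

$$\frac G3\le\operatorname{tr}\{QF(Y_1\mid W)\}\le\operatorname{tr}\{QF(Y_s\mid W)\}\le J(h^2m)+\operatorname{tr}\{F(Y_s\mid W)-F(Y_s)\}. \tag{A1}$$

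The second inequality holds because added noise decreases information. The third uses $\operatorname{tr}\{QF(Y_s)\}\le J(h^2m)$, $F(Y_s\mid W)-F(Y_s)\succeq0$ and $Q\preceq I$.

Let $i(s)$ be the mutual information between $Y_s$ and $W$. Applying (c) both unconditionally and conditionally on $W$ gives, for $0<\varepsilon<1$,

$$\int_\varepsilon^1\operatorname{tr}\{F(Y_s\mid W)-F(Y_s)\}\,ds=2\{i(\varepsilon)-i(1)\}\le2i(\varepsilon).$$

Since $Y_s$ and $W$ are independent given $V$, the quantity $i(s)$ is at most the mutual information between $V$ and $V+Z_1$. That in turn is at most the mean Kullback–Leibler divergence of $\mathcal N_p(V,I)$ from $\mathcal N_p(0,I)$, which equals $E|V|^2/2\le d/2$.

Integrating (A1) over $[\varepsilon,1]$ and letting $\varepsilon\to0$ gives $G/3\le J(h^2m)+d$, as required. □

For $Q=I$, a comparison of this kind between information and transportation distance is a known regularizing property of the heat flow (Ambrosio, Gigli and Savaré, 2005, Chapter 4). Conditioning on $W$ is what permits an arbitrary $Q$.
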